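# An Algorithm for Sequential Bounds on Matrix Square Roots from Shifted Inverses, with Application to a Riccati Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested upper and lower bounds are constructed for the square root of a symmetric matrix $S$ whose spectrum lies in a known interval $[1,\kappa]$. Each step adds one shifted inverse $(S+t_nI)^{-1}$ and reuses the earlier ones, so the process may be stopped at any time. The best known convergence exponent for such a process is half of Zolotarev's exponent for a number of shifts fixed in advance. This half exponent is shown to be exceeded for every $\kappa>1$. An explicit algorithm with nonnegative coefficients improves it by a factor tending to $\ln4=1.386\ldots$ as $\kappa\to\infty$, and no process with nonnegative coefficients can improve it by more than $\ln4$. The bounds carry over to the discrete Riccati equation with identity transition matrix.

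## I. Introduction

Write $A\le B$ or $A<B$ when $B-A$ is positive semidefinite or positive definite. For $S>I$, Repperger [1, Theorem 2] proved that the continued fraction

$$R_0=I,\qquad R_1=\tfrac12(I+S),\qquad R_{i+2}=I+[2(S-I)^{-1}+(I+R_i)^{-1}]^{-1}$$

converges to $S^{1/2}$, with

$$R_0<R_2<R_4<\cdots<S^{1/2}<\cdots<R_5<R_3<R_1. \tag{1}$$

A bound is therefore available whenever the computation stops.

For a large sparse $S$, such bounds are applied to vectors through partial fractions, and each pole costs one solve with a matrix $S+tI$. This paper measures cost by the number of these shifted inverses. Arithmetic is exact, and $I\le S\le\kappa I$ with $\kappa>1$ known. For large $\kappa$, the relative error of the fraction in [1] falls only by about $e^{-4/\sqrt\kappa}$ per pole, and its poles move from one iterate to the next.

To describe later work, let $K,K'$ be the complete elliptic integrals for the modulus $k=\sqrt{1-1/\kappa}$, and put

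$$\Lambda=\pi K/K',\qquad Y=\pi^2/\Lambda . \tag{2}$$

The product formulas for the modulus give $\ln(16(\kappa-1))\le\Lambda\le\ln(16\kappa)$. If the number $n$ of poles is fixed in advance, the least error is of order $e^{-2Yn}$. This is Zolotarev's theorem [2], which underlies the quadrature of Hale, Higham and Trefethen [3] and the iterations of Gawlik [4]. The optimal poles, however, depend on $n$.

To retain the sequential character of (1), one uses a single sequence of poles. Generalized Leja points [5,7] and equidistributed sequences [6,8] give the error $e^{-(Y-o(1))n}$. This is Walsh's classical rate [10] for the condenser formed by $[1,\kappa]$ and $(-\infty,0]$. To our knowledge, no better exponent has been proved for a single sequence at every step.

This paper obtains (1) with an exponent larger than $Y$ for every $\kappa>1$. It also shows that the best exponent attainable with nonnegative coefficients is $(\ln4-o(1))Y$ as $\kappa\to\infty$. No improvement is claimed when $n$ is known beforehand, or when dense iterates may themselves be inverted as in [4].

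Two ingredients are borrowed. The elliptic change of variable is that of [2,3]. The order of the shifts, and the counting step of the lower bound, come from the work of de Bruijn and Erdős [9] on largest gaps in a sequence. The new step is to join a coarse and a fine trapezoidal rule at a moving point while losing little of their exponential accuracy.

The paper has four parts. Part I defines the problem and motivates the method. Part II gives the scalar algorithm. Part III treats matrices, states the convergence and optimality theorems, and gives examples. Part IV considers a Riccati equation. The proofs are in the appendices.

## II. Part I—Sequential Expansions: A Motivation for Unevenly Spaced Shifts

**Definition:** A *sequential expansion* consists of one sequence of shifts $t_1,t_2,\ldots>0$ and real functions

$$r_n(x)=c_{n0}+c_{n\infty}x+\sum_{j=1}^n c_{nj}\frac{x}{x+t_j},\qquad n=0,1,\ldots \tag{3}$$

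Its errors and its *exponent* are

$$\varepsilon_n=\max_{1\le x\le\kappa}\left|\frac{r_n(x)}{\sqrt x}-1\right|,\qquad \liminf_{n\to\infty}\frac1n\ln\frac1{\varepsilon_n}.$$

The expansion is *positive* if all its coefficients are nonnegative.

In a positive expansion, $r_n(S)$ is a sum of positive semidefinite terms and is monotone in $S$, like the iterates of [1].

Put

$$s(u)=\operatorname{sc}(K'u/\pi,k),\qquad t=s(u)^2. \tag{4}$$

As $u$ increases from $0$ to $\Lambda$, the shift $t$ increases from $0$ to $\infty$.

**Example (1):** Zolotarev's shifts correspond to the nodes $u=j\Lambda/N$, $0<j<N$, and give an error of order $e^{-2YN}$. They are nested along $N=1,2,4,\ldots$. If each rule is kept until the next grid is complete, then almost $2N$ shifts have been paid for while the error is still of order $e^{-2YN}$. Thus doubling also has exponent $Y$.

A uniform grid becomes too coarse everywhere at once. Suppose instead that the node density is proportional to $2^{u/\Lambda}$. The grid then becomes too coarse first at its left end, and it can be bisected gradually from left to right. Part II supplies weights for such a partly bisected grid.

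## III. Part II—The Square Root Algorithm (Scalar Case)

Let $*$ denote convolution on the real line. Define two probability densities,

$$g(v)=\frac1{2\pi\cosh(v/2)},\qquad h(v)=\frac1{4\cosh^2(v/2)}.$$

Put $\alpha=(\ln2)/\Lambda$, $T(u)=\operatorname{dist}(u,2\Lambda\mathbb Z)$ and $q=\alpha e^{\alpha T}$. Define

$$Q(u)=\int_0^u q,\qquad \Theta=h*Q. \tag{5}$$

The function $\Theta$ increases from $0$ to $1$ on $[0,\Lambda]$. Finally, let $H=g*T$ and

$$\rho_0=2\pi^2\alpha\,e^{-\alpha(2\ln\Lambda+5)}
=Y\ln4\cdot2^{-(2\ln\Lambda+5)/\Lambda}. \tag{6}$$

For $\kappa\ge10^8$ the algorithm is as follows.

**Shifts.** Let $t_j=s(u_j)^2$, where $\Theta(u_1),\Theta(u_2),\ldots$ is the sequence

$$\tfrac12,\ \tfrac14,\ \tfrac34,\ \tfrac18,\ \tfrac38,\ \tfrac58,\ \tfrac78,\ \tfrac1{16},\ldots \tag{7}$$

**Cutoff.** At step $n$ put $\ell=\rho_0n$. If $\ell<2$, take $r_n=1$. Otherwise write

$$\ell=2\pi^2N\alpha e^{\alpha\tau},\qquad N\in\{1,2,4,\ldots\},\quad 0\le\tau<\Lambda, \tag{8}$$

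and set

$$p=2\alpha\ell,\qquad X(u)=\frac pe\,e^{(H(u)-\tau)/2},\qquad
\eta(u)=\frac1{\Gamma(p)}\int_0^{X(u)}z^{p-1}e^{-z}\,dz. \tag{9}$$

**Weights.** Let $v_i=\Theta^{-1}(i/(2N))$, $0\le i\le2N$, and put

$$r_n(x)=\frac2\pi\sum_i{}''\ \frac{1+(-1)^i\eta(v_i)}{2N\Theta'(v_i)}\cdot\frac{s'(v_i)\,x}{x+s(v_i)^2}. \tag{10}$$

The sum is over those $v_i$ that belong to $\{0,\Lambda,u_1,\ldots,u_n\}$. The double prime halves the terms at $0$ and $\Lambda$. These two terms are a constant and, by passage to the limit, a multiple of $x$.

**Theorem 1:**

(a) If $\kappa\ge10^8$, the algorithm is a positive sequential expansion, and

$$\varepsilon_n\le20\,\rho_0n\,e^{-\rho_0n}\qquad\text{whenever }\rho_0n\ge2. \tag{11}$$

(b) For every $\kappa>1$ there are a number $\rho_1>Y$ and a sequential expansion, not necessarily positive, with $\varepsilon_n=O(ne^{-\rho_1n})$.

Part (b) uses (5), (7) and (10) with a different density $q$ and cutoff $\eta$. Both parts are proved in Appendix A.

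## IV. Part III—The Matrix Case and Its Convergence

Take either expansion, with $\rho=\rho_0$ or $\rho=\rho_1$. Choose $C_0$ and $n_0$ so that $\varepsilon_n\le C_0ne^{-\rho n}\le\frac12$ for all $n\ge n_0\ge1$. In case (a), $C_0=20\rho_0$ will do. For $n\ge n_0$ let $\delta_n=2C_0ne^{-\rho n}$. For $n<n_0$, replace $r_n$ by $1$ and let $\delta_n=\ln\kappa$. Define

$$\beta_n=\sum_{j\ge n}(\delta_j+\delta_{j+1}),\qquad
R_{2n}=e^{-\beta_n}r_n(S),\qquad R_{2n+1}=e^{\beta_n}r_n(S). \tag{12}$$

The shifts and coefficients depend only on $\kappa$.

**Theorem 2:** Let $I\le S\le\kappa I$. The pair $R_{2n},R_{2n+1}$ is a pair of linear combinations of $I$, $S$ and $(S+t_jI)^{-1}$, $j\le n$. The sequence converges to $S^{1/2}$, with

$$R_0<R_2<R_4<\cdots<S^{1/2}<\cdots<R_5<R_3<R_1, \tag{13a}$$

$$R_{2n+1}\le(1+Cne^{-\rho n})R_{2n}\qquad(n\ge1), \tag{13b}$$

where $C$ depends only on $\kappa$. For every $\kappa>1$ one may take $\rho=\rho_1>Y$. For $\kappa\ge10^8$ one may take $\rho=\rho_0$, and the coefficients in (3) are then nonnegative.

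The next theorem shows that the explicit algorithm is asymptotically the most efficient positive expansion.

**Theorem 3:** For every $\kappa>1$, each positive sequential expansion has exponent at most $Y\ln4$. The same limit applies to $\rho$ in any bounds (13) of the form (3) with nonnegative coefficients that hold for all $I\le S\le\kappa I$. Consequently, as $\kappa\to\infty$, the supremum of these exponents is

$$\frac{2\pi^2\ln2}{\ln\kappa}\left(1+O\!\left(\frac{\ln\ln\kappa}{\ln\kappa}\right)\right). \tag{14}$$

Theorem 2 is proved in Appendix A and Theorem 3 in Appendix B.

## V. Some Numerical Examples

**Example (2):** An exponent $\rho$ means that each further decimal digit costs asymptotically $(\ln10)/\rho$ shifted inverses. The following values are evaluated from (2) and (6).

| $\kappa$ | $n$ fixed in advance ($2Y$) | Earlier sequential ($Y$) | Theorem 1(a) ($\rho_0$) | Limit for positive expansions ($Y\ln4$) |
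|---|---|---|---|---|
| $10^{10}$ | 3.0 | 6.0 | 5.9 | 4.3 |
| $10^{16}$ | 4.6 | 9.2 | 8.3 | 6.7 |
| $10^{32}$ | 8.9 | 17.8 | 14.6 | 12.9 |
| $10^{100}$ | 27.2 | 54.4 | 41.1 | 39.2 |

The explicit exponent $\rho_0$ exceeds $Y$ for all $\kappa\ge10^{10}$. For smaller $\kappa$, Theorem 1(b) gives a strict gain, whose size is not estimated here.

**Example (3):** For large $\kappa$, $\Theta(u)$ is close to $2^{u/\Lambda}-1$. The first positions $u_j/\Lambda$ therefore approach

$$0.585,\quad0.322,\quad0.807,\quad0.170,\quad0.459,\quad0.700,\quad0.907.$$

These are the fractional parts of $\log_2(2j+1)$, the sequence of [9]. Unlike the sequences of [6,8], it is not equidistributed.

## VI. Part IV—Application to a Discrete Riccati Equation

Consider the steady state of the Riccati recursion in [1] with identity transition matrix,

$$P=P_0+(W+P^{-1})^{-1},\qquad P_0>0,\quad W>0. \tag{15}$$

The matrices $P_0$ and $W$ need not commute. Let $B=\frac14P_0+W^{-1}$, and suppose that $\lambda P_0\le B\le\kappa\lambda P_0$ with $\lambda>0$. If the bound $R_i$ of Theorem 2 has coefficients $c_0,c_\infty,c_j$ in the form (3), put

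$$\bar R_i=\tfrac12P_0+\sqrt\lambda\Big[c_0P_0+\frac{c_\infty}{\lambda}B+\sum_{j\le i/2}c_jB(B+\lambda t_jP_0)^{-1}P_0\Big]. \tag{16}$$

**Theorem 4:** Equation (15) has a unique positive definite solution $P$. The matrices $\bar R_i$ converge to $P$ and satisfy (13a) and (13b), with $P$ in place of $S^{1/2}$ and the same $C$ and $\rho$.

The proof is in Appendix C.

## VII. Summary and Conclusions

Alternating bounds on a matrix square root can be produced with one new shifted inverse per step, at an exponent beyond Walsh's for every $\kappa>1$. For positive expansions and large $\kappa$, the freedom to stop at any step reduces Zolotarev's exponent by the factor $\ln2$, where earlier methods reduce it by the factor $1/2$. It remains open whether coefficients of both signs can do better than $\ln2$, and what the exact optimum is for fixed $\kappa$.

## Appendix A

Theorems 1 and 2 follow from four lemmas. Call a real measure $\mu$ *admissible* if it is even, is $2\Lambda$-periodic, and consists of finitely many atoms per period. Associate with it

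$$r_\mu(x)=\frac2\pi\sum_{0\le u\le\Lambda}{}''\ \mu\{u\}\,\frac{s'(u)\,x}{x+s(u)^2}.$$

We have $s'>0$ on $[0,\Lambda)$, and $s'/s^2$ has a positive limit at $\Lambda$. Hence nonnegative admissible measures correspond exactly to functions of the form (3) with nonnegative coefficients.

**Lemma (1):** As $\sigma$ runs over $[0,\Lambda]$, the number $x=\operatorname{dn}^{-2}(K'\sigma/\pi,k)$ runs over $[1,\kappa]$, and

$$r_\mu(x)/\sqrt x=(g*\mu)(\sigma).$$

Proof: The first assertion holds because dn decreases from $1$ to $\kappa^{-1/2}$ on $[0,K]$. For the second, it suffices to sum over the atoms the identity

$$\frac2\pi\,\frac{\sqrt x\,s'(u)}{x+s(u)^2}
=\sum_{m\in\mathbb Z}[g(u-\sigma+2m\Lambda)+g(u+\sigma+2m\Lambda)]. \tag{A.1}$$

The standard properties of sc [13, §22.4] show that $s$ is elliptic of order two, with period $2\Lambda$, and that

$$s(u+2\pi i)=-s(u),\qquad s(\pm\sigma+\pi i)=i\sqrt x.$$

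Thus both sides of (A.1) have period $2\Lambda$ and change sign under $u\mapsto u+2\pi i$. The left side equals

$$\frac1{\pi i}\frac d{du}\log\frac{\sqrt x+is(u)}{\sqrt x-is(u)}.$$

For $0<\sigma<\Lambda$, its only poles modulo these translations are simple poles at $\pm\sigma+\pi i$, with residue $1/(\pi i)$. The same is true of the right side. The difference is entire and doubly periodic, hence constant, and the sign change makes it zero. The cases $\sigma=0,\Lambda$ follow by continuity. Q.E.D.

Now let $q$ be any positive, even, $2\Lambda$-periodic Lipschitz function with $\int_0^\Lambda q=1$, and define $\Theta$ by (5). Then $\Theta$ is odd and analytic in the strip $|\operatorname{Im}v|<\pi$. It satisfies $\Theta(v+2\Lambda)=\Theta(v)+2$, and $\Theta'\ge\min q$ on the real line. Integration by parts gives

$$\operatorname{Im}\Theta(u+iy)=\int\frac{\sin y}{2(\cosh z+\cos y)}\,q(u-z)\,dz\qquad(0<y<\pi).$$

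This kernel is positive, has mass $y$, and concentrates at $0$ as $y\to\pi$. For a positive integer $N$, the periodic function $b=e^{2\pi iN\Theta}$ therefore satisfies

$$|b|=1\ \text{ on the real line},\qquad |b|=e^{-2\pi^2Nq(u)}\ \text{ on the top edge}. \tag{A.2}$$

Statements about the top edge refer to uniform limits, or upper limits, at $u+iy$ as $y\to\pi$. Define the trapezoidal measure

$$\mu_N=\sum_{N\Theta(u)\in\mathbb Z}\frac{\delta_u}{N\Theta'(u)},$$

where $\delta_u$ denotes a unit mass at the real point $u$.

**Lemma (2):** Let $\eta$ be bounded and analytic in the strip, even, and $2\Lambda$-periodic. Suppose that on the real line it is real, with $|\eta|\le A$. Let $\ell\ge2$, and suppose that $|\eta b|\le e^{-\ell}$ and $|b|^2\le e^{-\ell}$ on the top edge. Then $\mu=\eta\mu_N+(1-\eta)\mu_{2N}$ satisfies

$$\|g*\mu-1\|_\infty\le9(1+A^{1/\ell})\,\ell e^{-\ell}. \tag{A.3}$$

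Proof: For a Schwartz function $f$, Poisson summation in the variable $\Theta$ gives

$$\int f\,d\mu_N=\sum_{m\in\mathbb Z}\int fb^m\,du.$$

The same formula holds for $\mu_{2N}$ with $b^2$ in place of $b$. Combining the two,

$$(g*\mu)(\sigma)-1=2\operatorname{Re}\sum_{m\ge1}\int g(u-\sigma)\,(\eta b^{2m-1}+b^{2m})\,du.$$

Move each integral to the height $y=\pi(1-1/\ell)$. There the three lines theorem gives

$$|\eta b|\le A^{1/\ell}e^{1-\ell},\qquad |b|^2\le e^{1-\ell}\le e^{-1}.$$

Since $|\cosh((u+iy)/2)|\ge\cosh(u/2)\cos(y/2)$, we also have

$$\int|g(u+iy)|\,du\le\frac1{\sin(\pi/(2\ell))}\le\ell.$$

Summing the geometric series proves (A.3), because $2e/(1-e^{-1})<9$. Q.E.D.

The mass of this $\mu$ at $v_i$ is $(1+(-1)^i\eta(v_i))/(2N\Theta'(v_i))$. Thus (10) is $r_\mu$ with the unavailable nodes deleted.

In Lemmas (3) and (4), all quantities are those of Section III, with $\kappa\ge10^8$ and $\ell\ge2$. Then $\Lambda>20$ and $\alpha<0.035$. In particular $2\pi^2\alpha<2$, so the representation (8) exists.

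**Lemma (3):** The cutoff (9) satisfies the hypotheses of Lemma (2) with $A=1$, and $0\le\eta\le1$ on the real line. Moreover,

$$1-\eta(u)\le e^{-\ell}\qquad\text{if }\ T(u)\ge\tau+2\ln\Lambda+4.6. \tag{A.4}$$

Proof: The function $H=g*T$ is even, periodic, analytic in the strip, and real on the real line. The kernel

$$\operatorname{Re}g(u+iy)=\frac{\cosh(u/2)\cos(y/2)}{\pi(\cosh u+\cos y)}$$

is positive, has mass one, and concentrates at $0$ as $y\to\pi$. Hence $\operatorname{Re}H$ is bounded and equals $T$ on the top edge. Since $T$ is 1-Lipschitz,

$$|\partial_y\operatorname{Im}H|=|\partial_u\operatorname{Re}H|\le1.$$

It follows that $|\operatorname{Im}H|<\pi$, and so $\operatorname{Re}X>0$ throughout the strip.

Integration along the segment from $0$ to $X$ now extends $\eta$ analytically to the strip. Using $\Gamma(p+1)\ge(p/e)^p$,

$$|\eta|\le\frac{|X|^p}{\Gamma(p+1)}\le e^{\alpha\ell(\operatorname{Re}H-\tau)}.$$

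On the top edge put $z=\alpha(T(u)-\tau)\ge-\ln2$. By (8) and (A.2), $|b|=\exp(-\ell e^z)$. Therefore

$$|\eta b|\le e^{\ell(z-e^z)}\le e^{-\ell},\qquad |b|^2\le e^{-\ell}.$$

On the real line, $\eta$ is a value of a gamma distribution function, so $0\le\eta\le1$.

For (A.4), note that $|H-T|\le\int|v|g(v)\,dv\le8/\pi<2.6$. The hypothesis gives $H-\tau\ge2\ln\Lambda+2$, hence $X\ge p\Lambda=\ell\ln4$. Since $p\le0.07\ell$,

$$1-\eta\le\frac{e^{-0.9X}}{\Gamma(p)}\int_0^\infty z^{p-1}e^{-0.1z}\,dz=10^pe^{-0.9X}\le e^{(0.17-1.24)\ell}\le e^{-\ell}.$$

Q.E.D.

**Lemma (4):** The list $u_1,\ldots,u_n$ contains every interior $v_i$ with $i$ even, and every $v_i<\tau+2\ln\Lambda+4.6$ with $i$ odd.

Proof: By (7), these nodes form an initial segment of the sequence. Let $u^*=\min(\Lambda,\tau+2\ln\Lambda+4.6)$. Their number is at most

$$N-1+N\Theta(u^*)+\tfrac12\le N(1+\Theta(u^*)).$$

The density $h$ has mean zero and variance $\pi^2/3$, and $q$ has Lipschitz constant $2\alpha^2$. Taylor's formula gives $|\Theta-Q|\le\pi^2\alpha^2/3\le0.12\alpha$. Since $Q(u^*)=e^{\alpha u^*}-1$, the number of nodes is at most

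$$Ne^{\alpha(u^*+0.12)}\le Ne^{\alpha(\tau+2\ln\Lambda+5)}=\ell/\rho_0=n.$$

Q.E.D.

**Proof of Theorem 1(a):** The weights are nonnegative because $0\le\eta\le1$. By Lemmas (1)–(3), the full rule $r_\mu$ has relative error at most $18\ell e^{-\ell}$.

By Lemma (4) and (A.4), the deleted part of $\mu$ lies between $0$ and $e^{-\ell}\mu_{2N}$. Lemma (2) with $\eta=0$ gives $g*\mu_{2N}\le1+9\ell e^{-\ell}<4\le2\ell$. Deletion therefore adds at most $2\ell e^{-\ell}$ to the error, which proves (11). Q.E.D.

**Proof of Theorem 1(b):** Here the cutoff is made exactly equal to one at the unavailable nodes, by an interpolation formula of Hermite–Walsh type [10].

*The density.* Let $\Psi$ map the ellipse $\{\cos z:|\operatorname{Im}z|<Y\}$ conformally onto the unit disc, with $\Psi(0)=0$ and $\Psi'(0)>0$. It is odd, real and increasing on the real axis, and analytic up to the boundary. Put

$$Z(v)=\Psi(-\cos(\pi v/\Lambda)),\qquad f=\Psi(1).$$

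Then $Z$ is even, $Z(v+\Lambda)=-Z(v)$, and $|Z|=1$ on the top edge. On $[0,\Lambda]$ it increases strictly from $-f$ to $f$.

By the Joukowski map, the disc minus $[-f,f]$ is conformally an annulus whose radii have ratio $e^Y$. It properly contains the annulus $f<|\zeta|<1$. Strict monotonicity of the conformal modulus gives $e^{-Y}<f$. Consequently the circle

$$\mathcal C=\left\{\zeta:\left|\frac{\zeta-f}{1-f\zeta}\right|=e^{-Y}\right\},$$

which lies in the unit disc and surrounds $f$, satisfies

$$\operatorname{Re}\zeta\ge\gamma:=\frac{f-e^{-Y}}{1-fe^{-Y}}\in(0,1).$$

For $0<a\le\frac14$ choose

$$q(u)=\frac{1+a\operatorname{Re}Z(u+\pi i)}{\Lambda}.$$

This function is positive, smooth, even and periodic. It has $\int_0^\Lambda q=1$ because $Z(v+\Lambda)=-Z(v)$. Define the shifts by (5) and (7). By (A.2), on the top edge

$$|b|=e^{-2NY(1+a\operatorname{Re}Z)}. \tag{A.5}$$

Since $\Theta'\ge3/(4\Lambda)$, every $u\in[0,\Lambda]$ with $\Theta(u)>1-4a$ is within $6a\Lambda$ of $\Lambda$. Fix $a$ so small that, for all such $u$, the point $Z(u)$ is inside $\mathcal C$ and

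$$\left|\frac{\zeta-Z(u)}{1-Z(u)\zeta}\right|\ge e^{-Y(1+\gamma/4)}\qquad(\zeta\in\mathcal C). \tag{A.6}$$

This choice depends only on $\kappa$. Put $\rho_1=(1+a\gamma/2)Y$.

*The cutoff.* Given $n$, let $N$ be the power of two with $N-1\le n<2N-1$. The unavailable nodes are the last $m=2N-1-n$ of the $v_i$ with $i$ odd. On the top edge,

$$|b|^2\le e^{-3NY}\le e^{-\rho_1n}.$$

If $m\ge4aN$, take $\eta=1$. Then $n\le2N(1-2a)$, so on the top edge

$$|\eta b|\le e^{-2NY(1-a)}\le e^{-(1+a)Yn}\le e^{-\rho_1n}.$$

If $m<4aN$, the unavailable nodes have $\Theta>1-4a$. Let $Z_1,\ldots,Z_m$ be their distinct images under $Z$, and put

$$G(\zeta)=e^{2NYa\zeta}\prod_{j=1}^m\frac{\zeta-Z_j}{1-Z_j\zeta},\qquad
\eta=\sum_{j=1}^m\frac{G(Z)}{G'(Z_j)(Z-Z_j)}.$$

As a function of $Z$, $\eta$ is analytic on the closed disc, real for real $Z$, and equal to one at each $Z_j$. For $|Z|=1$, the residue theorem gives

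$$\eta=\frac{G(Z)}{2\pi i}\oint_{\mathcal C}\frac{d\zeta}{G(\zeta)(Z-\zeta)}.$$

On $\mathcal C$, (A.6) and $m<4aN$ give

$$|G|\ge e^{2NYa\gamma-mY(1+\gamma/4)}\ge e^{NYa\gamma-mY}.$$

Thus, with $C_1\ge1$ depending only on $\kappa$,

$$|\eta|\le C_1e^{2NYa\operatorname{Re}Z-NYa\gamma+mY}\qquad(|Z|=1). \tag{A.7}$$

Multiplying by (A.5), and using $2N-m>n$ and $N>n/2$, we obtain on the top edge

$$|\eta b|\le C_1e^{-Y(2N-m)-NYa\gamma}\le C_1e^{-\rho_1n}.$$

*The error.* In both cases Lemma (2) applies for large $n$, with $\ell=\rho_1n-\ln C_1$. By (A.7) and the maximum principle one may take $A=C_1e^{2NY}$. Since $N\le n+1$, the quantity $A^{1/\ell}$ stays bounded. The measure $\mu$ has no mass at the unavailable nodes, because $\eta=1$ there. Hence $r_n=r_\mu$ has the form (3), and Lemma (1) gives $\varepsilon_n=O(ne^{-\rho_1n})$. Q.E.D.

**Proof of Theorem 2:** By the choice of $\delta_n$, we have $|\ln(r_n(x)/\sqrt x)|<\delta_n$ on $[1,\kappa]$. Therefore

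$$|\ln r_{n+1}(x)-\ln r_n(x)|<\delta_n+\delta_{n+1}=\beta_n-\beta_{n+1}.$$

So $e^{-\beta_n}r_n(x)$ increases strictly and $e^{\beta_n}r_n(x)$ decreases strictly. Both tend to $\sqrt x$. Applying this to each eigenvalue of $S$ proves convergence and (13a).

Finally, $R_{2n+1}=e^{2\beta_n}R_{2n}$ and $\beta_n=O(ne^{-\rho n})$, which gives (13b). The stated form of the bounds follows from $S(S+tI)^{-1}=I-t(S+tI)^{-1}$. Q.E.D.

## Appendix B

The first lemma shows that an accurate positive rule cannot have a long gap between nodes. It uses a bandlimited test function that is nonpositive outside an interval, a device familiar from Logan's extremal problems [11].

**Lemma (5):** For each $\omega>1$ there is $c_\omega>0$ with the following property. If a nonnegative admissible measure $\mu$ has no mass in an open interval of length $d$, then

$$\|g*\mu-1\|_\infty\ge c_\omega e^{-2\pi^2\omega/d}.$$

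Proof: The lowest Dirichlet eigenvalue of $(-\omega\pi,\omega\pi)$ is $1/(4\omega^2)<1/4$. Hence there is a real, even, smooth function $\hat\psi$, compactly supported in that interval, with $\int|\hat\psi'|^2<\frac14\int|\hat\psi|^2$. Let $\psi$ be its inverse Fourier transform, and put

$$\varphi(u)=(\tfrac14-u^2)\psi(u)^2.$$

This is a Schwartz function of exponential type at most $2\omega\pi$. It is nonpositive for $|u|\ge\frac12$, and $\int\varphi>0$ by Plancherel's theorem.

Let $u_0$ be the midpoint of the gap, and put

$$\varphi_d(u)=\varphi\Big(\frac{u-u_0}{d}\Big),\qquad
F(u)=\tfrac12[\varphi_d(u+\pi i)+\varphi_d(u-\pi i)].$$

Since $\hat g(\xi)=1/\cosh\pi\xi$ and $\hat F=\hat\varphi_d\cosh\pi\xi$, we have $g*F=\varphi_d$ and $\int F=\int\varphi_d$.

An entire function of exponential type $\Omega$ that is integrable on the real line has $L^1$ norm at height $y$ at most $e^{\Omega|y|}$ times its norm on the real line [12, Theorem 6.7.1]. Thus $\|F\|_1\le e^{2\pi^2\omega/d}\|\varphi_d\|_1$. Because $\int\varphi_d\,d\mu\le0$,

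$$\int\varphi_d\,du\le\int F\,(1-g*\mu)\,du\le\|g*\mu-1\|_\infty\,e^{2\pi^2\omega/d}\|\varphi_d\|_1.$$

Take $c_\omega=\int\varphi/\|\varphi\|_1$. Q.E.D.

The second lemma is the argument of de Bruijn and Erdős [9].

**Lemma (6):** Let $d_n$ be the longest of the pieces into which $u_1,\ldots,u_n$ cut $[0,\Lambda]$. Then $\Lambda\le\sum_{j=n}^{2n}d_j$.

Proof: Order the $n+1$ pieces by decreasing length, allowing length zero. After $i$ more points are added, at least one of the $i+1$ longest pieces is uncut. So the $(i+1)$-th length is at most $d_{n+i}$. Sum over $0\le i\le n$. Q.E.D.

**Proof of Theorem 3:** Suppose a positive expansion has $\varepsilon_n\le e^{-\rho n}$ for all large $n$, where $\rho>0$. Write $t_j=s(u_j)^2$ with $0<u_j<\Lambda$. Each $r_n$ equals $r_\mu$ for a nonnegative admissible $\mu$ whose atoms in $[0,\Lambda]$ lie among $0,\Lambda,u_1,\ldots,u_n$. By Lemma (1), evenness and periodicity, $\varepsilon_n=\|g*\mu-1\|_\infty$.

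For large $n$, Lemma (5) gives $d_n\le2\pi^2\omega/(\rho n+\ln c_\omega)$. By Lemma (6),

$$\Lambda\le\lim_{n\to\infty}\sum_{j=n}^{2n}\frac{2\pi^2\omega}{\rho j+\ln c_\omega}=\frac{2\pi^2\omega\ln2}{\rho}.$$

Letting $\omega\to1$ gives $\rho\le Y\ln4$.

Given bounds (13) with nonnegative coefficients, take $S=xI$. The lower bounds then form a positive expansion with $\varepsilon_n\le Cne^{-\rho n}$, so the same limit applies. Finally, the supremum lies between $\rho_0$ and $Y\ln4$ for $\kappa\ge10^8$, and (14) follows from (2) and (6). Q.E.D.

## Appendix C

**Proof of Theorem 4:** Put $\hat P=P_0^{-1/2}PP_0^{-1/2}$, $\hat W=P_0^{1/2}WP_0^{1/2}$ and $S=\lambda^{-1}P_0^{-1/2}BP_0^{-1/2}$. Then $I\le S\le\kappa I$. For $P>0$, equation (15) is equivalent to

$$\hat P>I,\qquad \hat W=(\hat P-I)^{-1}-\hat P^{-1}=(\hat P^2-\hat P)^{-1}.$$

Thus $(\hat P-\frac12I)^2=\frac14I+\hat W^{-1}=\lambda S$. This has exactly one solution with $\hat P>I$, which gives

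$$P=\tfrac12P_0+\sqrt\lambda\,P_0^{1/2}S^{1/2}P_0^{1/2}.$$

Since $P_0^{1/2}S(S+tI)^{-1}P_0^{1/2}=B(B+\lambda tP_0)^{-1}P_0$, formula (16) reads

$$\bar R_i=\tfrac12P_0+\sqrt\lambda\,P_0^{1/2}R_iP_0^{1/2}.$$

Congruence, positive scaling and the addition of $\frac12P_0>0$ preserve (13a) and (13b), and the limit of the $\bar R_i$ is $P$. Q.E.D.
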